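# One filter, dyadic thresholds and rate-optimal detection by percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langovoy and Wittich proposed to detect objects in a noisy $N\times N$ picture from the sizes of the largest clusters at dyadic thresholds. They left open the choice of a filter in front of the detector. We construct one fixed convolution filter that makes this procedure optimal, up to a constant factor, for all object sizes at once. In Gaussian noise of known level and for large $N$, a picture of one sign is detected if its mean signal to noise ratio $\rho$ on some $k\times k$ square satisfies $k\rho\ge C\sqrt{\log(eN/k)}$. No test achieves this with a sufficiently small constant. After a randomized pixelwise transformation, the guarantee extends to unknown symmetric noise, with $P(0<\varepsilon<\rho)$ in place of $\rho$ at each pixel.

The filtered noise is a Gaussian field on the triangular lattice with covariance of order $|s|^{-2H}$. For all sufficiently small $H>0$, we prove that its level sets have correlation length exponent exactly $1/H$, as predicted by Weinrib.

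## 1. Introduction

A simple way to search a noisy picture for an object is to threshold it and measure the largest connected group of black pixels. This needs no model for the shape of the object. We ask how faint an object can be found in this way.

Langovoy and Wittich (2011) run this maximum cluster test on an $N\times N$ triangular lattice at $O(\log N)$ dyadic thresholds. They state an uncertainty relation, which is a necessary condition for their procedure to work. It involves $N$ and $P(0<\varepsilon<\rho)$, where $\varepsilon$ is the noise and $\rho$ the signal to noise ratio. In its simplified form it requires $N\rho$ to exceed a constant. In their last section they describe detection as a chain of filter, bounded detector and processor, and leave the choice of the filter open.

Without a filter, the published guarantees are far from optimal. Arias-Castro and Grimmett (2013) consider squares of side $k=N^\gamma$, $0<\gamma<1$, on the square grid. A fixed subcritical threshold needs $\rho$ bounded away from zero, and a fixed supercritical threshold needs $\rho\gtrsim N/k^2$. Under a scaling hypothesis, a near-critical threshold works slightly above $k^{-1/\nu}$. Here $\nu$ is the correlation length exponent, which equals $4/3$ on the triangular lattice (Smirnov and Werner, 2001). The optimal order is $k^{-1}\sqrt{\log(eN/k)}$, familiar from multiscale scanning (Dümbgen and Spokoiny, 2001; Arias-Castro, Donoho and Huo, 2005).

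Smoothing before measuring clusters is common in brain imaging (Friston et al., 1994). The width of the filter is then matched to the object, or a family of widths is searched (Siegmund and Worsley, 1995). No single filter gives the best pixelwise signal to noise ratio for all sizes, even up to a constant; see Section 5.

We show that one filter nevertheless suffices for the cluster test. Its kernel has order $|s|^{-1-H}$, with $H>0$ small. A large object at the detection limit stays far below the pixel noise after filtering. It is found because the filter changes the critical exponents of the noise, so that each threshold becomes responsible for one range of sizes.

For pictures of one sign we obtain the optimal order at every size, with no bulk condition. This holds for Gaussian noise of known level and, after randomization, for unknown symmetric noise. For Gaussian noise we also treat any fixed continuous picture, which may change sign. There a large value of $N\rho$ suffices, so the simplified uncertainty relation is attained. Our constants and the admissible range of $H$ are not explicit, and we make no claim about moderate $N$.

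The main probabilistic step concerns the filtered noise. Weinrib (1984) predicted $\nu=2/a$ for slowly decaying correlations of order $|s|^{-a}$. Muirhead and Severo (2024) found the decay rate of connections at a fixed subcritical level for smooth Gaussian fields, and proved $\nu\ge2/a$ in the plane. Drewitz, Prévost and Rodriguez (2023) obtained the predicted exponent for the free field on certain metric graphs, using its special structure. For our planar field and small $a=2H$, we determine the correlation length up to constants. To our knowledge the upper bound is new.

The proof applies the OSSS inequality to a decomposition into scales, as in Muirhead (2024). We explore interfaces, as in Schramm and Steif (2010), and study the level at which a connection appears, as in Muirhead, Rivera and Vanneuville (2023). The additional ingredient is a bound on long interfaces whose exponent does not degenerate as $H\to0$.

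Section 2 fixes notation. Section 3 defines the test and states the main theorem. Section 4 states the results on the filtered noise. Section 5 gives the matching lower bound, and Section 6 proves the main theorem. The percolation estimates are proved in Sections 7 and 8 of the Appendix.

## 2. Percolation theory

Let $\mathcal T=\{x+ye^{i\pi/3}:x,y\in\mathbb Z\}$. Distances are graph distances, $\Lambda_r(z)$ is the ball of radius $r$ around $z$, and $\Lambda_r=\Lambda_r(0)$. The *screen* $\mathcal T^{(N)}$ consists of the sites with $0\le x,y<N$. A *square of side $k$* is a translate of $\mathcal T^{(k)}$. The *dyadic* squares of side $2^j$ are the translates of $\mathcal T^{(2^j)}$ by $2^j\mathcal T$. We write $\mathcal A_j=\Lambda_{2^{j+1}}\setminus\Lambda_{2^j}$. A *circuit in* $\mathcal A_j$ always surrounds the origin.

A field $F$ and a level $t$ make a site black if $F\ge t$ there, and white otherwise. A *cluster* is a connected component of one colour. A site has an *arm of length $r$* if a black path joins it to a site at distance at least $r$.

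We also picture sites as closed hexagonal cells. The curves separating black cells from white cells are the *interfaces*. An interface cannot cross a monochromatic circuit. The outer boundary of a finite cluster is a connected set of the opposite colour that surrounds it.

**Lemma 1.** *Let $S$ be connected and $r\ge1$ an integer. Suppose every white cluster meeting $S$ has diameter less than $r$. Then any two sites of $S$ with arms of length $r$ are joined by a black path within distance $r$ of $S$.*

**Proof.** Join the sites by a path in $S$. Because of their arms, neither site is enclosed by a white cluster meeting this path. Divert the path along the outer boundary of the first white cluster it meets, up to its last visit there, and repeat. ∎

Constants $c,C$ are positive, may change between lines, and depend only on $H$ unless stated otherwise.

## 3. The filter and the maximum cluster test

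We observe
$$Y(s)=f(s)+\sigma\varepsilon(s),\qquad s\in\mathcal T^{(N)},$$
with independent, identically distributed $\varepsilon(s)$. We test $\mathbf H_0:f=0$.

**Noise properties.** Let $Z(s)$, $s\in\mathcal T$, be independent standard normal variables simulated by the observer. We form an input $G$ in one of two ways.

1. *Gaussian case.* The noise is standard normal and $\sigma$ is known. Put $G=Y/\sigma$ and $\mu(s)=|f(s)|/\sigma$.
2. *Nonparametric case.* The noise is symmetric, and its law and level are unknown. Put $G=\operatorname{sgn}(Y)|Z|$ where $Y\ne0$, and $G=Z$ where $Y=0$. Put $\mu(s)=P(0<\sigma\varepsilon<|f(s)|)$.

Outside the screen put $G=Z$. Let $W$ be the input that would result from $f=0$. In both cases $W$ is standard Gaussian white noise on $\mathcal T$.

**Definition 1 (The filter).** Let $0<H\le1/2$, and let $b_j$ be the uniform probability distribution on $\Lambda_{2^j}$. The filter is convolution with
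$$q=\sum_{j\ge0}\omega_j\,b_j*b_j,\qquad \omega_j=2^{j(1-H)}.$$

The function $b_j*b_j$ is at most $C4^{-j}$, vanishes outside $\Lambda_{2^{j+1}}$, and is at least $c4^{-j}$ on $\Lambda_{2^j}$. Hence
$$c(1+|s|)^{-1-H}\le q(s)\le C(1+|s|)^{-1-H}.\tag{1}$$

**Definition 2 (The test).** Let $T_\pm(a)$ be the size of the largest connected subset of $\{s\in\mathcal T^{(N)}:\pm(q*G)(s)\ge a\}$. For integers $0\le l\le\log_2N$ put $a_l=2^lN^{-H}$. Let $\phi_l$ be the least integer with
$$P_{\mathbf H_0}\big(T_+(a_l)\ge\phi_l\big)\le\alpha2^{-l-2}.$$
Reject $\mathbf H_0$ if $T_+(a_l)\ge\phi_l$ or $T_-(a_l)\ge\phi_l$ for some $l$.

The critical sizes $\phi_l$ do not depend on the noise law. After a change of gain, the thresholds are $r/2,r/4,\dots$, as in Langovoy and Wittich (2011). Clipping the filtered picture to the detector range $[-r,r]$ then changes none of the statistics.

**Theorem 1 (Detection).** *There is an absolute constant $H_0>0$ with the following property. For $0<H\le H_0$ and $\alpha,\beta\in(0,1)$ there are $C_*$ and $N_0$ such that, for $N\ge N_0$:*

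1. *In both noise cases, the type I error is at most $\alpha$.*
2. *In both noise cases, let $f\ge0$ everywhere or $f\le0$ everywhere. The type II error is at most $\beta$ if some square $Q\subset\mathcal T^{(N)}$, of any side $k$, satisfies*
$$\sum_{s\in Q}\mu(s)\ge C_*\,k\sqrt{\log(eN/k)}.\tag{2}$$
3. *In the Gaussian case, let $f(x+ye^{i\pi/3})=\rho\sigma F(x/N,y/N)$, where $F:[0,1]^2\to\mathbb R$ is continuous and not identically zero. The type II error is at most $\beta$ once $N$ and $N\rho$ exceed a constant depending on $F,H,\alpha,\beta$.*

For a nonnegative picture with intensity at least $\rho\sigma$ on a square of side $k$, the nonparametric form of (2) holds if
$$k\,P(0<\varepsilon<\rho)\ge C_*\sqrt{\log(eN/k)}.$$

## 4. Filtered noise

Let $X=q*W$. By (1), its covariance has order $(1+|s|)^{-2H}$. The next two theorems hold for $0<H\le H_0$.

**Theorem 2 (Correlation length).** *For all $r\ge1$ and $t\ge0$,*
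$$ce^{-Ct^2r^{2H}}\le P\big(\text{a cluster of }\{X\ge t\}\text{ of diameter}\ge r\text{ meets }\Lambda_r\big)\le Ce^{-ct^2r^{2H}}.$$

Thus, as $t\downarrow0$, connections at level $t$ become unlikely at distances of exact order $t^{-1/H}$.

Let $\pi(r,u)$ be the probability that the origin has an arm of length $r$ in $\{X\ge-u\}$, and put $\pi(r)=\pi(r,0)$. We shall not need the exponent of $\pi$, because the same quantity controls cluster sizes on both sides of the transition.

**Theorem 3 (Cluster sizes).** *For integers $j\ge0$ and $m\ge8$ put*
$$k=2^j,\qquad t=\sqrt m\,k^{-H},\qquad v=k^2\pi(t^{-1/H}).$$
*There are $K_0,D\ge1$, depending only on $H$, such that the following hold.*

1. *For $N\ge k$, the set $\mathcal T^{(N)}\cap\{X\ge K_0t\}$ has a connected subset of at least $Dv$ sites with probability at most $C(N/k)^2e^{-m}$.*
2. *For $\beta\in(0,1)$ there are integers $K,K'$, depending only on $H$ and $\beta$, with this property. If $Q$ is a square of side $Kk$, then $Q\cap\{X\ge-K't\}$ has a connected subset of at least $Dv$ sites with probability at least $1-\beta$.*

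The proofs are in Sections 7 and 8.

## 5. Uncertainty

The following classical bound shows that only the constant in (2) can be improved.

**Proposition 1.** *In the Gaussian case, for every $\delta>0$ there is $c_\delta>0$ with the following property. If $1\le k\le N$ and $0<k\rho\le c_\delta\sqrt{\log(eN/k)}$, then every test of level $\alpha$ has power at most $\alpha+\delta$ against some picture $\rho\sigma\mathbf 1_Q$, with $Q$ a square of side $k$.*

**Proof.** Put $y=N/k$, and choose $Q$ uniformly among $\lfloor y\rfloor^2$ disjoint squares. The $\chi^2$ divergence of this mixture from the null law is
$$\frac{e^{k^2\rho^2}-1}{\lfloor y\rfloor^2}\le4y^{-2}\big((ey)^{c_\delta^2}-1\big).$$
This tends to zero with $c_\delta$, uniformly in $y\ge1$. So does the total variation distance. ∎

**Remark.** (i) Gaussian noise has $P(0<\varepsilon<\rho)\ge\rho/3$ for $\rho\le1$. So (2) is also optimal over the nonparametric class when $k^2\ge\log(eN/k)$.

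(ii) Theorem 1 cannot be explained by the signal to noise ratio of single pixels. For any squares $Q_j$ of side $2^j$, the vectors $e_j=2^{-j}\mathbf 1_{Q_j}$ satisfy $0\le\langle e_i,e_j\rangle\le2^{-|i-j|}$. Their Gram matrix has norm at most 3, so $\sum_j\langle g,e_j\rangle^2\le3\|g\|_2^2$ for every kernel $g$. Hence, for some dyadic $k\le N$, convolution with $g$ gives every pixel a signal to noise ratio of at most $k\rho\sqrt{3/\log_2N}$. The matched filter gives $k\rho$.

## 6. Multiple testing for filtered pictures

**Proof of Theorem 1.** Part 1 follows from the symmetry of $X$ and a union bound.

For the other parts, take $K,K'$ from Theorem 3 with error $\beta/2$. Constants may now depend on $\alpha$ and $\beta$. Let $Q$ be a square of side $n\ge K$ in the screen. Choose a power of two $k$ with $Kk\le n<2Kk$, and put
$$m=\lceil A\log(eN/k)\rceil,\qquad t=\sqrt m\,k^{-H},$$
where $A\ge8$ is a large constant.

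Let $l$ be least with $2^lN^{-H}\ge K_0t$. Then $a_l\le2K_0t$, and $2^l\le2K_0\sqrt m\,(N/k)^H\le N$ for $N\ge N_0$. For large $A$, the bound $C(N/k)^2e^{-m}$ of Theorem 3 is at most $\alpha2^{-l-2}$. Therefore $\phi_l\le\lceil Dv\rceil$.

Write $q*G=X+h$. On the event of Theorem 3(2), the test rejects if $h\ge(2K_0+K')t$ on $Q$. So, outside an event of probability $\beta/2$, it rejects whenever
$$h\ge Cn^{-H}\sqrt{\log(eN/n)}\quad\text{on }Q.\tag{3}$$
This implication is pathwise, so $h$ may depend on $X$. By symmetry, the same holds with $-h$ in place of $h$.

*Part 2.* Assume $f\ge0$. By enlarging $Q$ and increasing $C_*$, we may assume that its side $n$ is at least $K$. In both noise cases $\Delta=G-W\ge0$. By (1),
$$h=q*\Delta\ge cn^{-1-H}\sum_{s\in Q}\Delta(s)\quad\text{on }Q.$$
Put $M=\sum_Q\mu$. In the Gaussian case $\sum_Q\Delta=M$. In the nonparametric case
$$\sum_Q\Delta\ge\sum_Q2|Z|\,\mathbf 1\{-f<\sigma\varepsilon<0\}.$$
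The right side has mean at least $3M/2$ and variance at most $4M$. It is therefore at least $M$, except with probability $16/M\le\beta/2$. Thus (2) implies (3) for large $C_*$.

*Part 3.* Let $F_N=f/(\rho\sigma)$, extended by zero. On some disc, $F$ has one sign and is bounded away from zero. Keeping one term with $2^j$ a small multiple of $N$ gives
$$\langle F_N,q*F_N\rangle=\sum_j\omega_j\|b_j*F_N\|_2^2\ge c_FN^{3-H}.$$
Hence $|q*F_N|\ge c_FN^{1-H}$ at some site of the screen. Moreover,
$$|q*F_N(s)-q*F_N(s')|\le C_F\sum_j\omega_j\min(1,2^{-j}|s-s'|)\le C_F|s-s'|^{1-H}.$$
So $h=\rho\,q*F_N$ has one sign and modulus at least $c_F\rho N^{1-H}$ on a square of side at least $c_FN$ in the screen. Condition (3) holds for $h$ or $-h$ when $N\rho$ is large. ∎

# Appendix

## 7. Percolation for the filtered noise

### 7.1. Standard inequalities

We use the Harris–FKG inequality for increasing functions of independent variables. We also use Dudley's entropy bound and Gaussian concentration (Boucheron, Lugosi and Massart, 2013). The subgaussian norm is written $\|\cdot\|_\psi$. Three further inequalities are needed.

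*OSSS inequality* (O'Donnell et al., 2005; for general product spaces, Duminil-Copin, Raoufi and Tassion, 2019). Suppose a randomized algorithm decides an event $E$ by querying some of finitely many independent blocks of variables. If it queries block $b$ with probability $\delta_b$, then
$$P(E)P(E^c)\le\sum_b\delta_b\,P(\text{resampling }b\text{ changes }\mathbf 1_E).\tag{4}$$

*Pisier's inequality* (Pisier, 1986). For Lipschitz $F$ and independent standard Gaussian vectors $U,U'$,
$$E|F(U)-F(U')|\le2E\|\nabla F(U)\|_2.\tag{5}$$

*A Rosenthal-type inequality.* If $S$ is a finite sum of independent variables $V_i\ge0$ and $m\ge2$ is an integer, then
$$\|S\|_m\le ES+m\|\max_iV_i\|_m.\tag{6}$$
To see this, multiply $S^{m-1}\le(S-V_i)^{m-1}+mV_iS^{m-2}$ by $V_i$ and sum. This gives $ES^m\le ES\,ES^{m-1}+mE[S^{m-1}\max_iV_i]$, and Hölder's inequality applies.

### 7.2. Decomposition into scales

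**In Sections 7.2 and 7.3 no constant depends on $H\in(0,1/2]$.**

Take independent white noises $W_{ij}$, $0\le i\le j$, and call $j$ the *scale* of $W_{ij}$. Put
$$X_j=\sum_{i\le j}\sqrt{(2-\mathbf 1_{i=j})\,\omega_i\omega_j}\;b_i*b_j*W_{ij},\qquad X^J=\sum_{j\le J}X_j,\qquad\lambda_j=2^{-jH}.$$
The covariance of $X^\infty$ is $q*q$, so we identify $X^\infty$ with $X$. Each $X_j(s)$ is a nonnegative combination of noise variables within distance $2^{j+1}$ of $s$. The law of each $X_j$ is invariant under lattice symmetries and change of sign.

**Lemma 2.**

1. *We have $c\lambda_j^2\le\operatorname{Var}X_j(s)\le C\lambda_j^2$.*
2. *The oscillation satisfies $\|\operatorname{osc}_{\Lambda_r}X_j\|_\psi\le C\lambda_j\sqrt{r2^{-j}}$.*
3. *For $A\ge1$ and $j<J\le\infty$, we have $P(X^J-X^j\ge A\lambda_j\text{ on }\Lambda_{A2^j})\ge c(A)$.*

**Proof.** We have $\sum_{i\le j}\omega_i\le C\omega_j$ and $\|b_i*b_j\|_2^2\le C4^{-j}$, while $\|b_j*b_j\|_2^2\ge c4^{-j}$. This gives part 1.

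Likewise, $\|b_j-b_j(\cdot-s)\|_2^2\le C|s|8^{-j}$ gives $E(X_j(s)-X_j(0))^2\le C\lambda_j^2|s|2^{-j}$. Dudley's bound and concentration give part 2.

At a given site, $X^J-X^j\ge(A+1)\lambda_j$ with probability at least $c(A)$. Its oscillation on a ball of radius $\delta2^j$ has mean at most $C\sqrt\delta\,\lambda_j$. For small $\delta=\delta(A)$, it is therefore at least $A\lambda_j$ on that ball with probability at least $c(A)/2$. Cover $\Lambda_{A2^j}$ by such balls and apply FKG. ∎

In particular, an increasing event $E$ depending only on $\Lambda_{A2^j}$ satisfies
$$P(X^J\in E)\ge c(A)\,P(X^j\in E),\qquad j\le J\le\infty.\tag{7}$$

### 7.3. Circuits

Let $P_j$ be the law of the colouring $\{X^j\ge0\}$. Let $g_j$ be the $P_j$-probability of a black circuit in $\mathcal A_j$.

**Lemma 3.** *Let $I$ be a set of $n$ indices $j<J$, each with $g_j\ge\delta$. For any level $t$, the probability that $\{X^J\ge t\}$ has no monochromatic circuit in any $\mathcal A_j$, $j\in I$, is at most $2e^{-c\delta n}$.*

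**Proof.** Keeping a quarter of the indices, we may assume that they differ by at least 4. Let $O_j$ be the oscillation of $X^J-X^{j+1}$ on $\Lambda_{2^{j+1}}$. Then
$$\sum_{j\in I}\frac{O_j}{\lambda_j}\le\sum_lY_l,\qquad Y_l=\sum_{j\in I,\ j\le l-2}\lambda_l^{-1}\operatorname{osc}_{\Lambda_{2^{j+1}}}X_l.$$
The $Y_l$ are independent. By Lemma 2, $\|Y_l\|_\psi\le C$ and $\sum_l\|Y_l\|_\psi\le Cn$, so $E\exp\sum_lY_l\le e^{Cn}$. Call $j$ *calm* if $O_j\le A\lambda_j$. For a large absolute $A$, at least half the indices are calm, except with probability $e^{-n}$.

Let $\mathcal F_j$ be generated by all noise variables except those of scale at most $j+1$ located in $\Lambda_{6\cdot2^j}$. These σ-fields increase as $j$ decreases. The restriction of $X^{j+1}$ to $\mathcal A_j$ is independent of $\mathcal F_j$. The field $X^J-X^{j+1}$ is $\mathcal F_j$-measurable, and so is $X^J$ on $\mathcal A_{j'}$ for $j'\ge j+4$.

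Suppose $j$ is calm and $(X^J-X^{j+1})(0)\ge t$. A black circuit then occurs if $X^j\ge0$ on a circuit in $\mathcal A_j$ and $X_{j+1}\ge A\lambda_j$ on $\mathcal A_j$. Given $\mathcal F_j$, this has probability at least $c\delta$. If instead $(X^J-X^{j+1})(0)<t$, the same argument gives a white circuit.

Examine the annuli from the outside inwards. The probability of at least $n/2$ calm indices and no circuit is at most $(1-c\delta)^{n/2}$. ∎

The next lemma is a Russo–Seymour–Welsh bound. For models with square symmetry, see Köhler-Schindler and Tassion (2023). We adapt the argument of Tassion (2016) to the triangular lattice and let the measure change with the scale.

**Lemma 4.** *We have $g_j\ge c$ for all $j$.*

**Proof.** For $j\le100$ this follows from FKG. For larger $j$ we use two gluing constructions.

(a) Suppose a rectangle has Euclidean length between $2^{j-30}$ and $2^{j-7}$, at least 50 times its width. Suppose it has a lengthwise black crossing with $P_j$-probability at least $\delta$. Boundedly many copies, translated and rotated by multiples of $\pi/3$, form a closed chain around the origin in $\mathcal A_j$, each crossing the next. By FKG, $g_j\ge c(\delta)$.

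(b) If $z,z'$ are neighbours in $2^{i+1}\mathcal T$, circuits in $z+\mathcal A_i$ and $z'+\mathcal A_i$ meet. Indeed, their interiors overlap and neither can contain the other. By FKG and (7), $g_i\ge\delta$ implies $g_j\ge c(\delta,j-i)$ for $j\ge i+5$.

*Balanced scales.* Use horizontal unit $1/2$ and vertical unit $\sqrt3/2$. Sites are then the integer points with even coordinate sum, and integer lines are axes of symmetry. Write $R(w,h)=[-w,w]\times[-h,h]$ for integers $w,h$. Crossings are curves in the closed cells.

Between consecutive vertical integer lines, the cells form a stack of trapezoids spanning the strip. Duality in $R(w+\frac12,h)$ therefore shows that $R(w+1,h)$ has a black horizontal crossing or $R(w,h)$ has a white vertical one.

Put $h_j=2^{j-20}$. Let $w_j$ be the largest integer $w\in[2^{-7}h_j,2^7h_j]$ for which $R(w,h_j)$ has a black horizontal crossing with $P_j$-probability at least $1/2$. If there is none, or if $w_j=2^7h_j$, then (a) gives $g_j\ge c$. Otherwise $R_j=R(w_j,h_j)$ has black crossings in each direction with probability at least $1/2$.

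Let $\mathcal H(y)$ be the event that a black horizontal crossing of $R_j$ ends on the right side at height at least $y$. Then $P_j(\mathcal H(0))\ge1/4$. Making boundedly many cells black gives $P_j(\mathcal H(10))\ge c_1$, where we take $c_1\le1/8$. Let $\gamma_j$ be the largest integer $y\le h_j/2$ with $P_j(\mathcal H(y))\ge c_1$.

Combine four reflected copies of $\mathcal H(\gamma_j)$ with a vertical crossing. With probability at least $c_1^4/2$, the rectangle $R_j$ then contains a *cross*: a connected black set touching each vertical side at a height $\ge\gamma_j$ and at a height $\le-\gamma_j$.

If $\gamma_j=h_j/2$, crosses in $R_j$ and $R_j+(0,h_j)$ meet, because their contact points interlace. A vertical chain of crosses and (a) give $g_j\ge c$.

Call the remaining indices $j>100$ *balanced*. They satisfy
$$P_j\big(\mathcal H(0)\setminus\mathcal H(\gamma_j+1)\big)\ge1/8.\tag{8}$$
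For balanced $j$, we get $g_j\ge c(\delta)$ whenever a rectangle with integer corners, half-height $h_j$ and half-width at least $1.9w_j$ is crossed horizontally with probability at least $\delta$. Indeed, horizontal translates can be joined through vertical crossings of copies of $R_j$, and then (a) applies.

*Step 1. If $i$ and $j=i+20$ are balanced and $\gamma_j\le2^{40}\gamma_i$, then $g_j\ge c$.*

By (8), some interval of length at most $\gamma_i$ in $[0,\gamma_j+1]$ contains the right endpoint of a crossing of $R_j$ with probability at least $c$. Translate $R_j$ by a lattice vector so that its right side contains that of $R_i$ and this interval lies in $(-\gamma_i,\gamma_i)$. The translate contains $R_i$, and the crossing must meet any cross in $R_i$. So must a crossing for the mirror-image event in the vertical axis.

By FKG and (7), the two crossings and the cross occur together with $P_j$-probability at least $c$. They cross a rectangle of half-height $h_j$ and half-width $2w_j-w_i\ge1.9w_j$.

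*Step 2. Let $j$ be balanced and $\gamma_j+3\le2^i\le2^{j-40}$. If $g_i\ge\delta$, then $g_j\ge c(\delta)$.*

Let $z$ be whichever of $(w_j,0)$ and $(w_j,1)$ is a site. Take a crossing of $R_j$ ending at a height in $[0,\gamma_j+1]$, and one for the mirror-image event in the right side. A black circuit in $z+\mathcal A_i$ joins them. Apply (7), (8) and FKG.

*Step 3. For $i,j,z$ as in Step 2, the event in (8) excludes monochromatic circuits in $z+\mathcal A_i$.*

A white circuit would block the crossing. A black one would lead it, inside $R_j$, to a height above $\gamma_j+1$.

*Conclusion.* Choose $c_2>0$ below the bounds obtained for $j\le100$, for unbalanced $j$, and in Step 1. Suppose $i\ge100$, $g_i\ge c_2$, and $g_j<c_2$ for $i<j\le i+n$, with $n$ large.

These $j$ are balanced, and $\gamma_{j+20}>2^{40}\gamma_j$ within this range. Hence $\gamma_j\le2^{i-n/2+40}\le2^i-3$ for $i<j\le i+n/4$. By Step 2, $g_j\ge c$ for $i+40\le j\le i+n/4$. Apply Step 3 and Lemma 3 at $j=i+\lfloor n/4\rfloor$ to obtain
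$$1/8\le2e^{-c(n/4-81)}.$$
So $n$ is bounded. The indices with $g_i\ge c_2$ have bounded gaps, and (b) completes the proof. ∎

### 7.4. The critical window

Put $r_j=2^{j+3}$. Let $p_j(t)$ be the probability that $\{X^j\ge t\}$ contains a path from $\Lambda_{r_j}$ to distance $2r_j$ from the origin.

**Lemma 5.** *There is an absolute $H_0\in(0,1/16]$ such that $p_J(x\lambda_J)\le C/x$ for all $H\le H_0$, $J\ge0$ and $x>0$.*

**Proof.** Build $X^J$ from noise that is periodic under $2^{J+7}\mathcal T$. This does not change its law on balls of radius $2^{J+5}$. Let $\tau$ be the highest level at which some black cluster has diameter at least $r_J$. Then $p_J(t)\le P(\tau\ge t)$.

By Lemma 4 and FKG, with probability at least $c$ all annuli $z+\mathcal A_J$, $z\in2^J\mathcal T$, contain white circuits at level zero. Hence $P(\tau<0)\ge c$.

*The algorithm.* Fix $t$. Choose $x_0,y_0$ uniformly modulo $2^J$. Let $\Gamma$ be the grid of sites $x+ye^{i\pi/3}$ with $x\equiv x_0$ or $y\equiv y_0$. Inspect the colours on $\Gamma$, and trace every interface that separates two neighbouring sites of $\Gamma$.

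This decides whether $\tau\ge t$. Indeed, every other interface is a loop inside one face of the grid. Give the interior of each outermost such loop the colour just outside it. The resulting colouring is determined by the inspected data. The operation deletes only clusters of diameter less than $2^{J+1}$. It merges no other clusters and does not change their diameters.

*Query probabilities.* A block of scale $j$ consists of all noise variables of scale $j$ in one dyadic square of side $2^j$. To inspect a site, query all blocks that affect it. A block of scale $j$ affects only a ball $\Lambda_{2^{j+2}}(z)$ and its periodic copies.

Put $j'=\lfloor(j+J)/2\rfloor$. The grid meets $\Lambda_{2^{j'+2}}(z)$ with probability at most $C2^{j'-J}$. Otherwise the block is queried only if an interface crosses all annuli $z+\mathcal A_i$ with $j+3\le i<j'$. Lemmas 3 and 4 give
$$\delta_b\le C2^{-\eta(J-j)},$$
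where $\eta>0$ depends on neither $t$ nor $H$. Set $H_0=\min(\eta/2,1/16)$.

*Summation.* The variable $\tau$ is a maximum of minima of finitely many linear forms in the noise. Almost everywhere its gradient equals that of $X^J(s)$ for one site $s$. This gradient involves boundedly many blocks of each scale, so
$$\sum_{b\text{ of scale }j}\|\nabla_b\tau\|_2\le C\lambda_j.$$
Let $\tau'$ be an independent copy of $\tau$, and let $\tau_b$ result from resampling $b$. Integrate (4) over $t$ and apply (5) to each block:
$$cE\tau_+\le E|\tau-\tau'|\le C\sum_{j\le J}2^{-\eta(J-j)}\sum_{b\text{ of scale }j}E|\tau-\tau_b|\le C\sum_{j\le J}2^{-\eta(J-j)}\lambda_j\le C\lambda_J.$$
The last step uses $H\le\eta/2$. Markov's inequality finishes the proof. ∎

### 7.5. The proof of Theorem 2

From now on $H\le H_0$. Lemma 2 gives
$$\Big\|\max_{\Lambda_{A2^j}}|X^J-X^j|\Big\|_\psi\le C(A,H)\,\lambda_j,\qquad j\le J\le\infty.\tag{9}$$

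*Upper bound.* A path counted by $p_{j+4}$ crosses a translate of $\Lambda_{2r_j}\setminus\Lambda_{r_j}$ near each of its ends. The centres can be chosen in $r_j\mathcal T$ and are at least $14r_j$ apart. The restrictions of $X^j$ to the two balls are independent. With (9), this gives
$$p_{j+4}(t+y\lambda_j)\le C_1p_j(t)^2+Ce^{-cy^2}.$$
We claim that, for large $L$,
$$p_j(Lx\lambda_j)\le\frac{e^{-x^2}}{2C_1}\qquad(j\ge0,\ x\ge1).$$
For $x\le\sqrt2$ this is Lemma 5. For $j\le3$ it is a Gaussian tail bound. For $x>\sqrt2$, pass from $j$ to $j+4$ by taking
$$t=Lx\lambda_j/\sqrt2,\qquad y=(2^{-1/4}-2^{-1/2})Lx.$$
Each term in the recursion is then at most $e^{-x^2}/(4C_1)$. Also $t+y\lambda_j\le Lx\lambda_{j+4}$, since $H\le1/16$. This proves the claim.

For $r>64$, choose $j$ with $4r_j<r\le8r_j$ and cover $\Lambda_r$ by boundedly many balls of radius $r_j$. A cluster of diameter at least $r$ that meets such a ball leaves its double. Apply the claim to $X^j$ and (9) to $X-X^j$, each at level $t/2$. For $r\le64$, use a Gaussian tail bound.

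*Lower bound.* Let $r\le R/2$ be powers of two. By Lemma 4 and (7), $\{X\ge0\}$ has a circuit in $\Lambda_{2R}\setminus\Lambda_R$ with probability at least $c$. This circuit meets both the real segment $(R,2R]$ and the negative axis. Covering the segment by $R/r$ balls gives
$$P\big(\{X\ge0\}\text{ joins }\Lambda_r\text{ to distance }R\text{ from }0\big)\ge cr/R.\tag{10}$$

For real $r\ge1$, put $d_r=Cr^{-1}\mathbf 1_{\Lambda_r}$ and $\chi_r=q*d_r$. By (1), a suitable constant gives
$$\|d_r\|_2\le C,\qquad\chi_r\ge r^{-H}\text{ on }\Lambda_{4r},\qquad0\le\chi_r\le C_2r^{-H}\text{ everywhere}.\tag{11}$$
Let $E$ be the event that the nonnegative sites of $\Lambda_{4r}$ contain a path of diameter at least $r$ meeting $\Lambda_r$. By (10), $P(X\in E)\ge c$. Shift $W$ by $-tr^Hd_r$ and apply Cauchy–Schwarz to the likelihood ratio:
$$P(X-t\in E)\ge P(X-tr^H\chi_r\in E)\ge P(X\in E)^2e^{-Ct^2r^{2H}}.\qquad\blacksquare$$

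## 8. Cluster sizes

### 8.1. Arms

**Lemma 6.** *For $0<r\le R$,*
$$\pi(r)\le C\frac Rr\,\pi(R)\qquad\text{and}\qquad\pi(r,r^{-H})\le C\pi(r).$$

**Proof.** Let $r\le R/2$ be powers of two. Join an arm of length $2r$ to the path in (10) by a circuit in $\Lambda_{2r}\setminus\Lambda_r$. FKG gives $\pi(R)\ge c(r/R)\pi(2r)$. Monotonicity gives the first inequality in general.

For the second, put $\Theta(r)=\pi(r,r^{-H})/\pi(r)$. Fix $L\ge2$ with $L^H\ge2C_2$. The function $\Theta$ is bounded on $(0,L]$. For $r>L$, let $E_r$ be the arm event of length $r$ at level zero. Let $\mathcal L$ be the likelihood ratio for shifting $W$ by $d_r$. Since $E_r\subset E_{r/L}$,
$$\pi(r,r^{-H})^2\le\big(E[\mathcal L;\,X\in E_r]\big)^2\le\pi(r)\,E[\mathcal L^2;\,X\in E_{r/L}].$$
By (11), the last expectation satisfies
$$E[\mathcal L^2;\,X\in E_{r/L}]=e^{\|d_r\|_2^2}P(X+2\chi_r\in E_{r/L})\le C\pi\big(r/L,(r/L)^{-H}\big).$$
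The first inequality now gives $\Theta(r)^2\le C\,\Theta(r/L)$. Hence $\Theta$ is bounded. ∎

### 8.2. Moments

For a dyadic square $B$ of side $2^j$, let $B^+$ be its $2^j$-neighbourhood. Let $V_B$ count the sites of $B$ with an arm of length $2^j$ in $\{X\ge0\}$.

**Lemma 7.** *For all integers $m\ge8$,*
$$\|V_B\|_m\le Cv_j,\qquad\text{where }v_j=4^j\pi\big(2^jm^{-1/(2H)}\big).$$

**Proof.** Lemma 6 gives
$$v_i\le C2^{i-j}v_j\qquad(i\le j).\tag{12}$$
We prove $\|V_B\|_m\le Lv_j$ by induction on $j$. Put $\xi=2^jm^{-1/(2H)}$. Let $M$ be the least power of two with $M\ge Am^2$. The large constant $A$ is chosen before $L$.

If $2^j<M$, then $\xi\le2A$, and $V_B\le4^j$ suffices. Otherwise divide $B$ into $M^2$ squares $B'$ of side $2^i=2^j/M$. Then $V_B\le\sum V_{B'}$. Given $X-X^i$, the summands fall into 64 classes of independent variables. By (6),
$$\|V_B\|_m\le\Big\|\sum_{B'}E[V_{B'}\mid X-X^i]\Big\|_m+CmM^{2/m}\|V_{B'}\|_m.\tag{13}$$
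By induction and (12), the last term is at most $CmM^{-3/4}Lv_j$. This is at most $Lv_j/2$ for large $A$. It remains to bound the first term by $Cv_j$, with $C$ independent of $L$.

Put $p=1/H$ and $U_{B'}=\max_{(B')^+}|X-X^i|$. By (7),
$$E[V_{B'}\mid X-X^i]\le C4^i\pi(2^i,U_{B'}).$$
With $\ell=\min(2^i,\xi,U_{B'}^{-p})$, Lemma 6 and $\xi/2^i\le2A$ give
$$\pi(2^i,U_{B'})\le\pi(\ell,\ell^{-H})\le C\pi(\xi)\,\xi/\ell\le C\pi(\xi)(1+\xi U_{B'}^p).$$
It is therefore enough to prove
$$\Big\|\Big(M^{-2}\sum_{B'}U_{B'}^p\Big)^{1/p}\Big\|_{mp}\le C\xi^{-H}=C\sqrt m\,\lambda_j.\tag{14}$$

The variable in (14) is at most $\sum_{l>i}S_l$, where
$$S_l=\Big(M^{-2}\sum_{B'}\max_{(B')^+}|X_l|^p\Big)^{1/p}.$$
Lemma 2 gives $ES_l\le C\lambda_l$. Moreover, $S_l$ is a seminorm of the noise. We claim that its Lipschitz constant is at most $C\lambda_j2^{-|l-j|H}$.

For $l>j$ this follows from $\operatorname{Var}X_l\le C\lambda_l^2$. For $l\le j$, group the $B'$ into the $4^{j-l}$ dyadic squares of side $2^l$. In each group, $|X_l|$ is at most $C\lambda_l$ times the Euclidean norm of the noise within distance $2^{l+2}$ of that square. These neighbourhoods have bounded overlap, and $p\ge2$. So the Lipschitz constant is at most
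$$C\lambda_l4^{-(j-l)/p}=C\lambda_j2^{-(j-l)H},$$
as claimed.

Gaussian concentration now gives
$$\sum_{l>i}\|S_l\|_{mp}\le C\sum_{l>i}\big(\lambda_l+\sqrt m\,\lambda_j2^{-|l-j|H}\big)\le C(\lambda_i+\sqrt m\,\lambda_j).$$
Finally $\lambda_i=M^H\lambda_j\le C\sqrt m\,\lambda_j$. This proves (14), and (13) closes the induction for large $L$. ∎

### 8.3. The proof of Theorem 3

Here $k=2^j$ and $v=v_j$. Put $\xi=t^{-1/H}\le k$.

*Part 1.* Take $K_0$ large and cover the screen by balls of radius $k$. By Theorem 2, except with probability $C(N/k)^2e^{-m}$, all clusters of $\{X\ge K_0t\}$ meeting the screen have diameter less than $k$.

Consider a black connected set of diameter in $[2^{i+1},2^{i+2})$. Each of its sites has an arm of length $2^i$, and it meets at most 25 dyadic squares of side $2^i$. Sets of diameter at most one have at most three sites. They can be ignored for large $D$, since $v\ge c$ by (12).

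Thus a connected set of at least $Dv$ sites forces $V_B\ge Dv/25$ for some dyadic square $B$ of side $2^i\le k$ that meets the screen. By Lemma 7, (12) and Markov's inequality, this has probability at most
$$\sum_{i\le j}4(N/2^i)^2\big(CD^{-1}2^{i-j}\big)^m\le C(N/k)^2e^{-m}$$
for large $D$.

*Part 2.* Let $r$ be the least power of two with $r\ge\max(1,\xi)$. Then $r\le k$ and $\pi(r)\ge c\pi(\xi)$. For a dyadic square $B'$ of side $r$ we have $EV_{B'}=r^2\pi(r)$. Lemmas 6 and 7, the latter with exponent 8, give $\|V_{B'}\|_2\le Cr^2\pi(r)$. By the Paley–Zygmund inequality, there is $\delta=\delta(H)>0$ with
$$P\big(V_{B'}\ge r^2\pi(r)/2\big)\ge4\delta.$$

Fix $z\in B'$ and colour at level $-K_1t$. Consider the event that, for every $l\ge0$, no white cluster of diameter at least $2^lr$ meets $\Lambda_{2^{l+2}r}(z)$. By symmetry, Theorem 2 and $t^2r^{2H}\ge1$, this event fails with probability at most
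$$\sum_{l\ge0}Ce^{-cK_1^24^{lH}}\le\delta$$
for large $K_1$. When it holds, every site counted by $V_{B'}$ lies in an infinite black cluster. Otherwise the outer boundary of its cluster would belong to a forbidden white cluster.

Both properties hold for $B'$ with probability at least $3\delta$. So, in a dyadic square $B$ of side $k$, they hold for at least a fraction $\delta$ of the subsquares with probability at least $2\delta$. In that case at least $cv$ sites of $B$ have arms of length $k$ in $\{X\ge-K_1t\}$.

Call $B$ *rich* if at least $cv$ of its sites have such arms in $\{X^j\ge-K_2t\}$. By (9), for large $K_2$ a square is rich with probability at least $\delta$. Richness of $B$ is independent of richness of all but boundedly many other squares.

At least $(K-4)^2$ dyadic squares $B$ of side $k$ satisfy $B^+\subset Q$, and their union is connected. Choose $K$ large. By Chebyshev's inequality, with probability at least $1-\beta/2$ the rich ones contain at least $Dv$ sites with such arms in total.

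Finally choose $K'$ large. By (9) and Theorem 2, with probability at least $1-\beta/2$ both of the following hold:

- $X-X^j\ge-(K'-K_2)t$ on $Q$;
- at level $-K't$, no white cluster of diameter at least $k$ meets $Q$.

The arms are then black in $\{X\ge-K't\}$, and Lemma 1 joins all their starting sites inside $Q$. ∎
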